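# Scaled Graph Containment at Finite Order: Disk Chains and the Limits of Conic Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conic regions can enclose a scaled graph (SG) more tightly than disks. We show that the number of states limits this advantage. Among stable SISO LTI systems with at most $m$ states whose right half-plane values lie in a given open symmetric region, one has a Nyquist plot through $z$ exactly when $m$ disks in the region form a chain from $z$ to $\bar z$. For tall ellipses, vertical strips, and regions between two hyperbola branches, this gives the smallest closed subset that contains every $m$-state SISO SG in the conic. In particular, the height of an SG is at most $m$ times its width. For MIMO systems with symmetric feedthrough the factor is $2m+1$, and both constants are best possible. We determine the largest area advantage of a tall ellipse over a disk, exactly for SISO systems and up to a factor $1+O(m^{-2})$ for this MIMO class. We also obtain a necessary and sufficient robust stability test for SISO conic uncertainty of bounded order.

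## I. Introduction

Scaled graphs describe the gain and phase of an operator by a planar set, and they reduce feedback stability to a separation condition [2], [3]. The soft SG uses signals of finite energy, while the hard SG uses finite horizons [5]. In computations, either one is usually replaced by an enclosing region. Static multipliers give circular regions [6]. Baron-Prada, Krebbekx, Anta and Dörfler [1] extended containment to hyperbolically convex conics, and in two examples their ellipses save about 21% and 9% of the area of the smallest disk.

Two questions arise. The first is *how large the saving can be*. An ellipse helps only if the SG is elongated, and causality ties the imaginary part of a frequency response to its real part. The second is *how much of the conic a system can occupy*. The certificate of [1, Thm. 3] treats all of the conic as possible, whatever the order of the system.

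This paper answers both questions for SISO systems through one principle: each state pays for one disk (Theorem 1). An $m$-state system certified to lie in one of the conics of Section IV lies in an explicit subset $\mathcal C_m$, and no smaller closed set will do (Theorem 2). For MIMO systems with symmetric feedthrough, the corresponding set is exactly $\mathcal C_{2m+1}$ for strips. For ellipses it is $\mathcal C_{2m+1}$ up to a scale factor equal to the eccentricity (Theorem 3).

As a consequence, an ellipse saves at most 35.1% of the disk area for second-order SISO systems, and at most 55.2% for third-order ones. The best area ratio is asymptotic to $0.7246\ldots\times m$ (Corollary 2). Conversely, an order bound certifies loops that the conic alone cannot (Corollary 3).

The closest earlier work is that of Anderson and Green [8], who bound a stable rational function in terms of its real part and its McMillan degree. For symmetric feedthrough, Nehari's theorem and the twice-the-sum bound on Hankel singular values [9] give $\|H\|_\infty\le(4m+1)\sup_\omega\|H_s(\omega)\|$, where $H_s$ is the Hermitian part. Our results for the strip replace $4m+1$ by the best constants, $m$ and $2m+1$. We know of no earlier determination of these constants or of the sets $\mathcal C_m$. Zhang et al. [10] prove that SG separation is necessary for robustness against matrix uncertainty in symmetric regions, without an order constraint.

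## II. Preliminaries

### A. Systems and Scaled Graphs

Let $\mathbb H:=\{s:\operatorname{Re}s\ge0\}\cup\{\infty\}$. A rational function, possibly with complex coefficients, is *stable* if it has no pole in $\mathbb H$. A polynomial is *Hurwitz* if all its zeros have negative real part. A *system* is an element of $\mathcal{RH}_\infty^{n\times n}$, so it is stable and has real coefficients. Its *order* is its McMillan degree, its *feedthrough* is $H(\infty)$, and $H_s(\omega):=\frac12(H(j\omega)+H(j\omega)^*)$. Throughout, $m\ge1$ is an integer.

For $z=x+jy$, put $\ell(z):=(x,|z|^2)$. The soft SG is

$$\mathrm{SG}(H):=\Big\{z:\ \ell(z)=\frac{(\langle u,Hu\rangle,\ \|Hu\|^2)}{\|u\|^2}\ \text{ for some } u\in\mathcal L_2^n\setminus\{0\}\Big\}.$$

The hard SG, $\mathrm{SG}_e(H)$, is defined in the same way with both signals truncated to $[0,T]$, over all $T>0$. For a complex matrix $M$, the set $\mathrm{SG}(M)$ consists of the points $z$ with $\ell(z)=(\operatorname{Re}u^*Mu,\|Mu\|^2)$ for some unit vector $u\in\mathbb C^n$.

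A set is *symmetric* if it is invariant under conjugation. The map $\ell$ sends hyperbolic geodesics to line segments. Accordingly, a symmetric set $\mathcal R$ is *h-convex* if $\ell(\mathcal R)$ is convex. We write $\mathrm{co}_h\mathcal R:=\ell^{-1}(\operatorname{conv}\ell(\mathcal R))$.

### B. Scaled Graphs and Transfer Function Values

We use the following known description; see also [3], [4].

**Lemma 1 (SGs of LTI systems [7, Prop. 1, Thm. 2]).** For every system $H$,

$$\operatorname{cl}\mathrm{SG}(H)=\mathrm{co}_h\bigcup_{\omega\in\mathbb R\cup\{\infty\}}\mathrm{SG}(H(j\omega)).$$

If $H$ is SISO, then $\operatorname{cl}\mathrm{SG}_e(H)=\mathrm{co}_hH(\mathbb H)$.

In [7], these sets are written as intersections of annuli with real centers $c$. The two forms agree because $|z-c|^2=|z|^2-2cx+c^2$, so $\ell$ turns those annuli into the supporting slabs of the convex hull.

**Lemma 2 (Filling).** Suppose that every point outside $\mathcal R\subset\mathbb C$ is the start of a ray that misses $\mathcal R$. If $f$ is stable and $f(j\mathbb R\cup\{\infty\})\subset\mathcal R$, then $f(\mathbb H)\subset\mathcal R$.

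*Proof.* By the open mapping theorem, the boundary of the compact set $f(\mathbb H)$ lies in $f(j\mathbb R\cup\{\infty\})$. Every ray starting in $f(\mathbb H)$ meets that boundary, and hence meets $\mathcal R$. ∎

## III. The Order–Disk Connection

This section identifies the order of a SISO system with a geometric count. A *disk* is closed and bounded. Its center need not be real, and its radius may be zero.

**Definition 1 (Disk chain).** An *$m$-chain* in $\Omega$ from $p$ to $q$ consists of points $p=p_0,p_1,\dots,p_m=q$ and disks $\Delta_1,\dots,\Delta_m\subset\Omega$ with $p_{k-1},p_k\in\Delta_k$.

### A. From Systems to Chains

The next proof is an elementary instance of Laguerre's method of polar derivatives [11]. Differentiating numerator and denominator was used for stability-preserving model reduction in [12]. Here we use the fact that it preserves every omitted value.

**Lemma 3 (Chain extraction).** Let $f$ be a stable rational function of degree at most $m$, with complex coefficients. For distinct $s_0,s_1\in j\mathbb R\cup\{\infty\}$, there is an $m$-chain in $f(\mathbb H)$ from $f(s_0)$ to $f(s_1)$.

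*Proof.* After a Möbius automorphism of $\mathbb H$, we may take $s_0=0$ and $s_1=\infty$. Chains can be padded with points, so we may assume that the degree is exactly $m$. Write $f=N/P$, where $N=\sum N_ks^k$ and $P=\sum P_ks^k$ is Hurwitz of degree $m$.

We claim that if $\sum a_ks^k$ is Hurwitz of degree $m$, then $a_{k-1}+a_ks$ is Hurwitz of degree one for $1\le k\le m$. By the Gauss–Lucas theorem, the $(k-1)$th derivative $g$ of the polynomial is Hurwitz. Thus $a_{k-1}\ne0$. If $\zeta_i$ are the zeros of $g$, then

$$\frac{ka_k}{a_{k-1}}=\frac{g'(0)}{g(0)}=-\sum_i\frac1{\zeta_i}$$

has positive real part. This proves the claim.

Applied to $P$, the claim shows that

$$f_k(s):=\frac{N_{k-1}+N_ks}{P_{k-1}+P_ks}$$

is stable. Hence $\Delta_k:=f_k(\mathbb H)$ is a disk containing $p_{k-1}$ and $p_k$, where $p_k:=N_k/P_k$. Also, $p_0=f(0)$ and $p_m=f(\infty)$.

If $w\notin f(\mathbb H)$, then $N-wP$ is Hurwitz of degree $m$. Applied to this polynomial, the claim gives $w\notin f_k(\mathbb H)$. Therefore $\Delta_k\subset f(\mathbb H)$. ∎

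### B. From Chains to Systems

The converse holds with real coefficients and with no loss of order.

**Theorem 1 (Order equals chain length).** Let $\Omega\subset\mathbb C$ be open and symmetric, let $z\in\Omega$, and let $0<\omega_0<\infty$. The following are equivalent.

1. Some SISO system $H$ of order at most $m$ satisfies $H(\mathbb H)\subset\Omega$ and $H(j\omega_0)=z$.
2. There is an $m$-chain in $\Omega$ from $z$ to $\bar z$.

If $\Omega$ is h-convex, then by Lemma 1 the inclusion $H(\mathbb H)\subset\Omega$ is equivalent to $\operatorname{cl}\mathrm{SG}_e(H)\subset\Omega$.

*Proof.* Lemma 3 at the points $\pm j\omega_0$ gives $(1)\Rightarrow(2)$. For the converse, call $p$ *$k$-reachable* if (1) holds with $p,k$ in place of $z,m$. Replacing $H(s)$ by $H(\omega_0^2/s)$ shows that $\bar p$ is then $k$-reachable too.

A disk containing two distinct points contains a disk with both on its boundary. To see this, shrink it about its center until one point is on the boundary, and then shrink it about that point.

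*Step 1 (Orders zero and one).* Real points of $\Omega$ are $0$-reachable. Suppose that $p$ is not real and that a disk in $\Omega$ contains $p$ and $\bar p$. Shrink the disk so that both lie on its boundary. It then has a real center $c$ and some radius $r$. For a suitable sign and $\lambda>0$, the system $c\pm r(\lambda-s)/(\lambda+s)$ equals $p$ at $j\omega_0$. Thus $p$ is $1$-reachable.

*Step 2 (Adding two states).* Let $p$ be $k$-reachable through $H$, and let a disk $\Delta\subset\Omega$ contain $p$ and $q\ne p$. We show that $q$ is $(k+2)$-reachable.

We may assume $p,q\in\partial\Delta$. The disk $(\Delta-p)/(q-p)$ has $0$ and $1$ on its boundary, so its center is $\mu/2$ with $\operatorname{Re}\mu=1$. For $\varepsilon>0$, set

$$\beta_\varepsilon(s):=\frac{\varepsilon\mu}{s-j\omega_0+\varepsilon\mu},\qquad \tilde\beta_\varepsilon(s):=\frac{\varepsilon\bar\mu}{s+j\omega_0+\varepsilon\bar\mu}.$$

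Then $\beta_\varepsilon(j\omega_0)=1$ and $p+(q-p)\beta_\varepsilon(\mathbb H)=\Delta$. As $\varepsilon\to0$, we have $\beta_\varepsilon\to0$ uniformly outside any neighborhood of $j\omega_0$, and likewise for $\tilde\beta_\varepsilon$ at $-j\omega_0$.

For small $\varepsilon$, the real-linear equation $w+\bar w\tilde\beta_\varepsilon(j\omega_0)=q-p$ therefore has a solution $w_\varepsilon$, and $w_\varepsilon\to q-p$. The function

$$H_\varepsilon:=H+w_\varepsilon\beta_\varepsilon+\bar w_\varepsilon\tilde\beta_\varepsilon$$

is a system of order at most $k+2$, and $H_\varepsilon(j\omega_0)=q$.

Choose $\delta>0$ so that the $2\delta$-neighborhood of $H(\mathbb H)\cup\Delta$ lies in $\Omega$. Choose a small neighborhood $U$ of $j\omega_0$ in $\mathbb H$ on which $|H-p|<\delta$. On $U$, the function $H_\varepsilon$ is within $\delta+o(1)$ of $p+(q-p)\beta_\varepsilon\in\Delta$. The mirror image of $U$ is covered by symmetry. On the rest of $\mathbb H$, we have $H_\varepsilon\to H$ uniformly. Hence $H_\varepsilon(\mathbb H)\subset\Omega$ for small $\varepsilon$.

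*Step 3 (Folding the chain).* We may assume $\operatorname{Im}z>0$. In a chain from $z$ to $\bar z$, let $k$ be the first index with $\operatorname{Im}p_k\le0$. Then $\Delta_k$ contains a real point.

Start at that point and apply Step 2 toward either end of the chain. This shows that $z$ is both $2k$-reachable and $2(m-k+1)$-reachable. One of these numbers is at most $m$ unless $m=2k-1$.

Suppose $m=2k-1$. If the center of $\Delta_k$ has nonnegative imaginary part, then $\bar p_k\in\Delta_k$. Otherwise $\bar p_{k-1}\in\Delta_k$. By Step 1, one of $p_k,p_{k-1}$ is $1$-reachable. Each is $k-1$ disks away from an end of the chain, so $z$ is reachable with order $1+2(k-1)=m$. ∎

## IV. Conic Containment at Finite Order

The h-convex conics of [1, Thm. 2] have the form

$$\Theta_{11}x^2+\Theta_{22}y^2+2\Theta_{13}x+\Theta_{33}\le0,\qquad \Theta_{11}\ge\Theta_{22}.$$

We treat all noncircular ones that meet the real axis in a bounded interval of positive length. A real change of variable $H\mapsto(H-cI)/a$ preserves the order and the symmetry of the feedthrough. It brings the conic to the form

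$$\mathcal C:=\{z:x^2+\kappa y^2\le1\}=\{z:\eta^2x^2+\kappa|z|^2\le1\},\qquad \kappa<1,\quad \eta:=\sqrt{1-\kappa}.$$

For $\kappa>0$, this is a tall ellipse of eccentricity $\eta$. For $\kappa=0$ it is a strip, and for $\kappa<0$ it is the region between two hyperbola branches. The second expression shows that $\mathcal C$ and $\operatorname{int}\mathcal C$ are h-convex.

### A. Disks Inscribed in a Conic

Define

$$S(t):=\begin{cases}\sin(\gamma t)/\sin\gamma,&\kappa=\sin^2\gamma,\quad 0<\gamma<\pi/2,\\ t,&\kappa=0,\\ \sinh(\gamma t)/\sinh\gamma,&\kappa=-\sinh^2\gamma,\quad\gamma>0.\end{cases}$$

Put $t_*:=\pi/(2\gamma)$ for the ellipse and $t_*:=\infty$ otherwise. For $|t|\le t_*$, the function $S$ is increasing, and the addition formulas give

$$S(t\pm1)=\eta S(t)\pm\sqrt{1-\kappa S(t)^2}.$$

For $|t|\le t_*-1$, let $D_t$ be the disk with diameter $[jS(t-1),jS(t+1)]$. Its center is $j\eta S(t)$, and its squared radius is $1-\kappa S(t)^2$. Expanding with $\eta^2+\kappa=1$ gives

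$$z\in D_t\iff\big(S(t)-\eta y\big)^2\le1-x^2-\kappa y^2,\tag{1}$$

with strict inequality exactly on the interior. In particular, $D_t\subset\mathcal C$.

**Definition 2 (Truncated conic).** Let

$$\mathcal C_m:=\bigcup_{|t|\le\min(m,t_*)-1}D_t,\qquad h_m:=S(\min(m,t_*)).$$

Let $\mathcal C_m^\circ$ be the union of the interiors of the same disks.

Thus $\mathcal C_m$ is the conic with its two ends cut off by circular caps. For $m\le t_*$, its half-height is $h_m=U_{m-1}(\eta)$, where $U_{m-1}$ is the Chebyshev polynomial of the second kind. By (1), the horizontal sections of $\mathcal C_m$ are intervals. The same holds for $\mathcal C$ and $\operatorname{int}\mathcal C$, so Lemma 2 applies to all three sets.

**Lemma 4 (Inscribed disks).**

(a) Every disk in $\mathcal C$ lies in some $D_t$. If $\kappa\ge0$ and the disk has center $x_0+jy_0$, one can take $\eta|S(t)|\le|y_0|$.

(b) $D_t$ and $D_{t'}$ meet if and only if $|t-t'|\le2$. Their interiors meet if $|t-t'|<2$.

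(c) $\mathcal C_m$ is compact and h-convex, and $\max_{z\in\mathcal C_m}|z|=h_m$ is attained at $\pm jh_m$.

*Proof.* (a) First let the center $z_0=x_0+jy_0$ lie in $\operatorname{int}\mathcal C$, with $x_0>0$. Let $z_1=x_1+jy_1$ be a nearest point of $\partial\mathcal C$. Reflection in the imaginary axis shows that $x_1\ge0$. Since $z_0$ lies on the inward normal at $z_1$,

$$z_0=z_1-\lambda(x_1+j\kappa y_1)\quad\text{for some }\lambda>0.$$

From $x_0=(1-\lambda)x_1>0$ we get $\lambda<1$.

Choose $t$ with $S(t)=\eta y_1$. For the ellipse this is permitted because $\eta|y_1|\le\cot\gamma=S(t_*-1)$. By (1), $z_1\in\partial D_t$. The center of $D_t$ is $j\eta^2y_1=z_1-(x_1+j\kappa y_1)$, so $z_0$ lies on the radius of $D_t$ that ends at $z_1$. The given disk has radius at most $|z_0-z_1|$, and therefore lies in $D_t$. If $\kappa\ge0$, then

$$|y_0|=(1-\lambda\kappa)|y_1|\ge\eta^2|y_1|=\eta|S(t)|.$$

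The case $x_0<0$ follows by reflection. Every remaining disk is a limit of disks already treated. Their parameters $t$ stay bounded, because $D_t\subset\{S(t-1)\le y\le S(t+1)\}$, so we may pass to a convergent subsequence.

(b) Disks centered on the imaginary axis meet exactly when their diameters on that axis do, and likewise for their interiors. The claim follows because $S$ is increasing.

(c) Compactness is clear, and the largest modulus on $D_t$ is $S(|t|+1)$. Put $\rho=|z|^2$ and $\nu=S(t)^2$. By (1), $z\in D_t\cup D_{-t}$ is equivalent to

$$\rho+\nu-1\le2\eta\sqrt{\nu(\rho-x^2)}.$$

On the convex set $\{\nu\ge0,\ \rho\ge x^2\}$, the square root is a geometric mean of two nonnegative concave functions, so it is concave. The inequality thus defines a convex set of triples $(x,\rho,\nu)$. Restricting $\nu$ to an interval and projecting onto $(x,\rho)$ gives $\ell(\mathcal C_m)$, which is therefore convex. ∎

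### B. SISO Systems

Let $\mathcal U_m$ be the set of SISO systems of order at most $m$ with $\operatorname{cl}\mathrm{SG}(H)\subset\operatorname{int}\mathcal C$.

**Theorem 2 (Optimal SISO containment).** Let $\kappa<1$.

(a) If a SISO system $H$ of order at most $m$ has $\mathrm{SG}(H)\subset\mathcal C$, then

$$\mathrm{SG}(H)\cup\mathrm{SG}_e(H)\subset\mathcal C_m,\qquad \|H\|_\infty\le h_m.$$

(b) For each $0<\omega_0<\infty$, we have $\{H(j\omega_0):H\in\mathcal U_m\}=\mathcal C_m^\circ$. Hence no smaller closed set and no smaller constant can be used in (a).

*Proof.*

*Step 1 (Containment).* Lemmas 1 and 2 give $H(\mathbb H)\subset\mathcal C$. Let $z=H(j\omega)$ with $0<|\omega|<\infty$. By Lemmas 3 and 4(a), there is a chain $D_{t_1},\dots,D_{t_m}$ from $z$ to $\bar z$. Lemma 4(b) gives $|t_1-t_m|\le2(m-1)$.

The point $z$ lies in both $D_{t_1}$ and $D_{-t_m}$. By (1), the parameters $t$ with $z\in D_t$ form an interval. Hence $z\in D_t$ for $t=(t_1-t_m)/2$, and $|t|\le m-1$.

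By continuity, the whole Nyquist plot lies in $\mathcal C_m$. Lemma 2 gives $H(\mathbb H)\subset\mathcal C_m$, and Lemmas 1 and 4(c) give (a).

*Step 2 (Strict containment).* If $H\in\mathcal U_m$, then $H(\mathbb H)\subset\operatorname{int}\mathcal C$. The disks from Lemma 3 can then be enlarged slightly before Lemma 4(a) is applied. Step 1 with strict inequality in (1) gives $H(j\omega_0)\in\mathcal C_m^\circ$.

*Step 3 (Attainment).* Let $z\in\operatorname{int}D_t$ with $|t|\le\min(m,t_*)-1$. If $m=1$, a disk in $\operatorname{int}D_0$ contains $z$ and $\bar z$.

If $m\ge2$, move $t$ slightly if necessary so that $|t|<m-1$. Take $t_1,\dots,t_m$ equally spaced from $t$ to $-t$. Consecutive disks $D_{t_k}$ have intersecting interiors. Shrinking them slightly gives an $m$-chain in $\operatorname{int}\mathcal C$ from $z$ to $\bar z$.

In both cases, Theorem 1 gives a system of order at most $m$ with $H(j\omega_0)=z$ and $H(\mathbb H)\subset\operatorname{int}\mathcal C$. By Lemma 1, it belongs to $\mathcal U_m$. ∎

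**Remark 1.** In these coordinates, the certificate of [1, Thm. 3] is

$$\eta^2H_s(\omega)^2+\kappa H(j\omega)^*H(j\omega)\preceq I\quad\text{for all }\omega.$$

For SISO systems, it is equivalent to $\mathrm{SG}(H)\subset\mathcal C$. Theorem 2 therefore gives the smallest closed region that follows from that certificate and an order bound. For an ellipse, $\mathcal C_m=\mathcal C$ exactly when $m\ge\pi/(2\gamma)$.

### C. MIMO Systems

With several channels, the effective chain length grows from $m$ to $2m+1$. The proof uses the fact that real vectors trace a pair of circles in the SG of a real $2\times2$ matrix [13]. It also uses widely separated poles, as in the standard examples for the tightness of the balanced truncation bound [14].

**Theorem 3 (MIMO containment).** Let $0\le\kappa<1$ and $n\ge2$. Let $\mathcal V_m$ be the set of $n\times n$ systems of order at most $m$ with symmetric feedthrough and $\mathrm{SG}(H)\subset\mathcal C$. Then

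$$\mathcal C_{2m+1}\ \subset\ \operatorname{cl}\bigcup_{H\in\mathcal V_m}\mathrm{SG}(H)\ \subset\ \eta^{-1}\mathcal C_{2m+1}.$$

The upper bound also holds for the hard SGs. For the strip, $\eta=1$ and the two bounds coincide.

*Proof.* Since $\kappa\ge0$, the set $\mathcal C$ is convex and has the following property:

$$z\in\mathcal C,\quad \operatorname{Re}z'=\operatorname{Re}z,\quad|z'|\le|z|\quad\Longrightarrow\quad z'\in\mathcal C.\tag{2}$$

Each $\mathcal C_k$ has this property too. Indeed, for $|\tau|\le1$ and $|x|\le1$, inequality (1) remains true when $y$ and $S(t)$ are both multiplied by $\tau$.

*Step 1 (The skew part).* Let $H\in\mathcal V_m$, and let $u\in\mathbb C^n$ be a unit vector. The function $f=u^*Hu$ is stable of degree at most $m$, and $f(\infty)$ is real. Since $|f(j\omega)|\le\|H(j\omega)u\|$, Lemma 1 and (2) give $f(j\omega)\in\mathcal C$. Lemma 2 then gives $f(\mathbb H)\subset\mathcal C$.

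By Lemmas 3 and 4, there is a chain $D_{t_1},\dots,D_{t_m}$ from $f(\infty)$ to $f(j\omega)$. The first disk meets the real axis, so $|t_1|\le1$ and $|t_m|\le2m-1$. Thus $|\operatorname{Im}f(j\omega)|\le h_{2m}$. As $u$ is arbitrary, the matrix $M=H(j\omega)$ satisfies

$$\tfrac12\|M-M^*\|\le h_{2m}.\tag{3}$$

*Step 2 (Compression to a real plane).* Let $z=x+jy\in\mathrm{SG}(M)$ come from a unit vector $u$. We show that $\eta z\in\mathcal C_{2m+1}$. If $y=0$, then $\eta z\in[-1,1]\subset D_0$. Otherwise $Mu=xu+yv$, where $u,v$ are orthonormal for the real inner product $\operatorname{Re}u^*v$.

Identify the real span of $u,v$ with $\mathbb C$ by $u\mapsto1$ and $v\mapsto j$. The orthogonal compression of $M$ to this plane is a real-linear map $\zeta\mapsto p\zeta+q\bar\zeta$, where

$$p+q=z,\qquad \operatorname{Im}p=\tfrac12\operatorname{Re}\,v^*(M-M^*)u.$$

For $|\zeta|=1$, compare $p+q\bar\zeta^2$ with the point of $\mathrm{SG}(M)$ produced by the vector $\zeta$. It has the same real part and no larger modulus, so it lies in $\mathcal C$ by (2). By convexity, $\mathcal C$ contains the disk with center $p$ and radius $|q|$. This disk contains $z$.

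By (3) and Lemma 4(a), $z\in D_t$ for some $t$ with $\eta|S(t)|\le h_{2m}$. Define $t'$ by $S(t')=\eta S(t)$, so that $|t'|\le\min(2m,t_*-1)$. Multiplying (1) by $\eta^2\le1$ gives $\eta z\in D_{t'}\subset\mathcal C_{2m+1}$.

*Step 3 (Soft and hard SGs).* Lemmas 1 and 4(c) now give $\mathrm{SG}(H)\subset\eta^{-1}\mathcal C_{2m+1}$. Given a hard SG point with horizon $T$, set its input to zero after $T$. By causality, the resulting soft SG point has the same real part and at least the same modulus. Property (2) for $\mathcal C_{2m+1}$ gives the hard bound.

*Step 4 (Admissible rank-one moves).* For the lower bound, it suffices to take $n=2$ and pad with zeros. Define

$$\Phi(M):=\max_{\|u\|=1}\ \eta^2(\operatorname{Re}u^*Mu)^2+\kappa\|Mu\|^2.$$

By Lemma 1, $\mathrm{SG}(H)\subset\mathcal C$ if and only if $\Phi(H(j\omega))\le1$ for all $\omega$. For $M(p,q):=\left[\begin{smallmatrix}0&-q\\p&0\end{smallmatrix}\right]$, setting $\theta=|u_2|^2$ gives

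$$\Phi(M(p,q))=\max_{0\le\theta\le1}\ \eta^2\theta(1-\theta)|p-\bar q|^2+\kappa\big((1-\theta)|p|^2+\theta|q|^2\big).\tag{4}$$

This is symmetric in $p$ and $q$.

For real $p,q$, the maximum is attained at a real vector $u$. Real unit vectors produce the points

$$(p-q)u_1u_2\pm j(pu_1^2+qu_2^2),$$

which trace the circle with diameter $[jp,jq]$ and its conjugate. If $\tau,\tau'\in[-t_*,t_*]$ and $|\tau-\tau'|\le2$, the circle with diameter $[jS(\tau),jS(\tau')]$ lies in some $D_t$. Hence

$$\Phi\big(M(S(\tau),S(\tau'))\big)\le1.\tag{5}$$

Now fix $\theta$ and a real $p$. The expression in (4) is a nonnegative multiple of $|q|^2$ plus an affine function of $\operatorname{Re}q$. It is convex in $q$, and on any circle with a real center it is affine in $\operatorname{Re}q$. Consequently, if $\Phi(M(p,q))\le1$ at two real values of $q$, the same holds on the whole disk whose diameter joins them.

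*Step 5 (Construction).* Fix $0<t\le\min(2m,t_*-1)$, and put $K=\lceil t/2\rceil\le m$. Let

$$\tau_k=t+1-2(K-k)\quad(0\le k\le K),\qquad \tau_{-1}=-\tau_0,\qquad a_k=S(\tau_k).$$

All $\tau_k$ lie in $[-t_*,t_*]$. Since $|\tau_0|\le1$, consecutive ones differ by at most $2$.

Start from the symmetric matrix $M_0=M(a_0,a_{-1})$. Obtain $M_k$ from $M_{k-1}$ by keeping the argument $a_{k-1}$ and replacing the argument $a_{k-2}$ with $a_k$. Each difference $M_k-M_{k-1}$ has rank at most one. By (5) and the end of Step 4,

$$\Phi\big(M_{k-1}+w(M_k-M_{k-1})\big)\le1\quad\text{whenever }|w-\tfrac12|\le\tfrac12.\tag{6}$$

The system

$$H_\varepsilon(s):=M_0+\sum_{k=1}^K\frac{\varepsilon^k}{s+\varepsilon^k}\,(M_k-M_{k-1})$$

has order at most $m$ and symmetric feedthrough. Divide the frequency axis into the bands $\varepsilon^{k+1/2}\le|\omega|\le\varepsilon^{k-1/2}$, extending the first to $\infty$ and the last to $0$. On band $k$, the scalar factors with smaller index are $1+O(\sqrt\varepsilon)$. Those with larger index are $O(\sqrt\varepsilon)$.

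Thus $H_\varepsilon(j\omega)$ is uniformly within $O(\sqrt\varepsilon)$ of the compact set of matrices in (6). The function $\Phi$ is continuous and homogeneous of degree two. For each $0\le\lambda<1$, it follows that $\lambda H_\varepsilon\in\mathcal V_m$ when $\varepsilon$ is small.

Finally, $H_\varepsilon(0)=M_K$ has arguments $S(t-1)$ and $S(t+1)$. Hence $\operatorname{cl}\mathrm{SG}(\lambda H_\varepsilon)$ contains $\lambda\,\partial D_t$ and its conjugate. Every point of $D_t$ lies on a segment from $0$ to $\partial D_t$. Varying $\lambda$ and $t$ and taking the closure therefore covers $\mathcal C_{2m+1}$. ∎

### D. Conic Versus Circular Regions

The *width* and *height* of an SG are the side lengths of its smallest enclosing axis-parallel rectangle.

**Corollary 1 (Sharp aspect ratio).** Let $H$ be a system of order at most $m$. Put $L=m$ if $H$ is SISO, and $L=2m+1$ if $H$ is MIMO with symmetric feedthrough. Then the height of $\mathrm{SG}(H)$ is at most $L$ times its width, and

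$$\|H\|_\infty\le L\,\sup_\omega\|H_s(\omega)\|.$$

In each class, and for every $m$, the constant is best possible in both inequalities.

*Proof.* Apply Theorems 2 and 3 with $\kappa=0$ to any vertical strip containing the SG, centered at the origin for the second inequality. For the strip, $h_L=L$. The same theorems give SGs in $\{|x|\le1\}$ that come arbitrarily close to $\pm jL$. ∎

The smallest disk containing $\mathrm{SG}(H)$ has radius $R(H)=\min_{c\in\mathbb R}\|H-cI\|_\infty$. The *area advantage* of a class of systems is the supremum of $\pi R(H)^2/\operatorname{area}(E)$, over all $H$ in the class and all h-convex ellipses $E\supset\mathrm{SG}(H)$.

**Corollary 2 (Largest area advantage).** The area advantage of SISO systems of order at most $m$ is

$$A_m:=\max_{0<\gamma\le\pi/(2m)}\frac{\sin^2(m\gamma)}{\sin\gamma}.$$

For $n\ge2$, the area advantage of $n\times n$ systems of order at most $m$ with symmetric feedthrough lies between

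$$A_{2m+1}\qquad\text{and}\qquad A_{2m+1}\Big/\cos^2\frac{\pi}{4m+2}.$$

Moreover, $A_m/m\to\max_{0<\phi\le\pi/2}\sin^2\phi/\phi=0.7246\ldots$

*Proof.* If $E$ is a disk, the ratio is at most $1$, and $1$ is attained. Otherwise, normalize $E$ to $\mathcal C$, whose area is $\pi/\sin\gamma$.

We have $|\operatorname{Im}z|\le R(H)\le\|H\|_\infty$ for every $z\in\operatorname{cl}\mathrm{SG}(H)$. By Theorem 2, the supremum of $R(H)$ in the SISO class is therefore $h_m$. The corresponding ratio is $h_m^2\sin\gamma$. It equals $\sin^2(m\gamma)/\sin\gamma$ for $\gamma\le\pi/(2m)$, and the decreasing function $1/\sin\gamma$ beyond that point. This gives $A_m$.

The lower inclusion in Theorem 3 gives $A_{2m+1}$ in the same way. For the upper bound, use $R(H)\le h_{2m+1}/\cos\gamma$ when $\gamma\le\pi/(4m+2)$, and $R(H)\le1/\sin\gamma$ otherwise.

The limit follows by setting $\phi=m\gamma$, since $m\sin(\phi/m)/\phi\to1$ uniformly on $(0,\pi/2]$. ∎

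For example, $A_1=1$, $A_2=8/(3\sqrt3)$ and $A_3=72\sqrt{15}/125$.

**Remark 2 (Both assumptions are needed).** The static system $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ has SG $\{\pm j\}$, so some condition on the feedthrough is necessary.

Linearity cannot be dropped either. For $0<\varepsilon\le1$, consider the one-state system

$$\dot\xi=-\xi+u,\qquad \xi(0)=0,\qquad Hu=\operatorname{sgn}(\xi)\max(|\xi|-|u|/\varepsilon,\,0).$$

Here $|u\cdot Hu|\le\varepsilon\xi^2/4$ pointwise and $\|\xi\|\le\|u\|$, so the SG has width at most $\varepsilon/2$. Yet the unit pulse on $[0,1]$ produces the points $\pm j(1-e^{-1})/\sqrt2$ for every $\varepsilon$.

## V. Stability Analysis at Finite Order

We now use the truncated conic as an uncertainty description. The negative feedback loop of SISO systems $G$ and $H$ is *stable* if $(1+GH)^{-1}\in\mathcal{RH}_\infty$.

**Corollary 3 (Exact robust stability test).** Let $\kappa<1$, and let $G$ be a stable SISO system. The loop is stable for every $H\in\mathcal U_m$ if and only if

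$$-1/G(j\omega)\notin\mathcal C_m^\circ\qquad\text{for all }0<\omega<\infty,\tag{7}$$

where $1/0=\infty$.

*Proof.* If (7) fails at $\omega_0$, Theorem 2(b) gives $H\in\mathcal U_m$ with $1+G(j\omega_0)H(j\omega_0)=0$.

Suppose that (7) holds. Since $\mathcal C_m^\circ$ is open and symmetric, the condition extends to all $\omega\in\mathbb R\cup\{\infty\}$. Let $H\in\mathcal U_m$ and $0\le\tau\le1$. Then $\tau H\in\mathcal U_m$. Its Nyquist plot lies in $\mathcal C_m^\circ$ by Theorem 2(b), together with $(-1,1)\subset\mathcal C_m^\circ$ for $\omega=0,\infty$.

Thus $1+\tau GH$ never vanishes on the extended imaginary axis. Its winding number is independent of $\tau$ and is zero at $\tau=0$. By the argument principle, $1+GH$ has no zero in $\mathbb H$. ∎

For a disk centered at the origin, the usual necessity proof of the small-gain theorem finds a destabilizing SISO perturbation of order at most one [14]. For $\mathcal C$, Corollary 3 identifies the smallest order bound $m\ge1$ that admits a destabilizer: it is the first $m$ for which (7) fails. This number can be arbitrarily large, as shown below.

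## VI. Examples

### A. Extremal Systems

Let $H(s)=1/(s^2+2\zeta s+1)$ with $0<\zeta<1/2$. With $v=1-\omega^2\ne0$, we have $1/\operatorname{Re}H(j\omega)=v+4\zeta^2/v-4\zeta^2$. The real part therefore ranges from $-1/(4\zeta(1+\zeta))$ to $1/(4\zeta(1-\zeta))$. Since $H(j)=-j/(2\zeta)$, the aspect ratio of the SG is at least $2(1-\zeta^2)$. A lightly damped oscillator thus approaches the bound for $m=2$.

The first-order system

$$H(s)=\begin{bmatrix}0&\dfrac{3-s}{1+s}\\[4pt]-1&0\end{bmatrix}$$

has symmetric feedthrough, and $\|H_s(\omega)\|=1$ at every frequency. Since $\|H(0)\|=3$, it attains the MIMO constant $2m+1$.

### B. The Order of a Destabilizing Perturbation

Take $G(s)=(1-s)/(r(1+s))$ with $r>0$. The inverse Nyquist plot is the circle of radius $r$, so (7) holds exactly when $h_m\le r$. For the strip and $r\ge1$, the least order of a destabilizer is therefore $\lfloor r\rfloor+1$.

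For the ellipse with semi-axes $1$ and $10$, we have $h_5\approx4.80$ and $h_6\approx5.65$. With $r=5$, no test based on the ellipse alone can certify the loop. Nevertheless, every perturbation in $\mathcal U_5$ preserves stability, and six states are needed to destroy it.

### C. Soft and Hard Containment in an Annulus

The soft–hard equivalence of [1, Thm. 1] concerns positive-negative multipliers. Theorem 1 measures its failure for the h-convex annulus $\Omega=\{r<|z|<R\}$, where $0<r<R$. Put

$$\psi=\arcsin\frac{R-r}{R+r},\qquad z=\sqrt{rR}\,e^{j\phi},\qquad 0<\phi\le\pi/2.$$

A first-order all-pass system of gain $\sqrt{rR}$ passes through $z$ and has its closed soft SG in $\Omega$. In contrast, a SISO system of order at most $m$ with its closed *hard* SG in $\Omega$ can pass through $z$ if and only if $m\psi>\phi$.

Indeed, each disk in $\Omega$ subtends an angle less than $2\psi$ at the origin, while the angle between $z$ and $\bar z$ is $2\phi$. Conversely, a disk inscribed between the two boundary circles cuts an arc of angle $2\psi$ from the circle of radius $\sqrt{rR}$. If $m\psi>\phi$, slightly smaller copies of this disk form the required chain. The gap in order between soft and hard containment is thus unbounded as $R/r\to1$.

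## VII. Conclusion

The order of a SISO system counts the disks that its Nyquist plot can cross. This gives the optimal finite-order form of SISO containment for tall ellipses, strips and regions between hyperbola branches, together with the exact area advantage of tall ellipses and an exact robust stability test. For MIMO systems with symmetric feedthrough, it gives the sharp aspect ratio $2m+1$ and the asymptotically sharp area advantage.

Two problems are left open. For MIMO systems in an ellipse, the bounds of Theorem 3 differ by the factor $\eta$, and we have not determined the exact set. We have also not treated MIMO systems in hyperbolic regions, where property (2) fails.
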